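# Connection probability prediction under Gaussian uncertainty: A uniform logarithmic term count and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that two robots with Gaussian position beliefs lie within sensing range is the distribution function of a positive quadratic form in normal variables. Zhang, Zhang, Siegwart and Chung bounded the number of power series terms that give absolute error $\delta$ in the plane. Their bound requires covariance eigenvalues above $1/2$ and grows with the squared range. We give a sum of $\lceil\frac12\ln(1/\delta)\rceil+6$ terms that has *relative* error $\delta$, for both the probability and its complement, for every dimension, mean, covariance and range. Once a real saddle point is known, each term needs one complex root, which a globally convergent iteration supplies. A second rule needs only two real roots and reads $(\kappa+o(1))\ln(1/\delta)$ real numbers from the Laplace transform, where $\kappa=1/\ln 9.289\ldots\approx0.449$. For deterministic algorithms that see the distribution only through this transform, the logarithmic order is necessary on Gaussian inputs of unrestricted dimension. The constant $\kappa$ is optimal for absolute error when the chi-square components may have any nonnegative real degrees of freedom. All results assume exact arithmetic.

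## I. Introduction

A planner for cooperative localization must weigh future network topologies by their probabilities. With range-limited sensors, two nodes are connected when their relative position $X\sim\mathcal N(\mu,\Sigma)$ has length at most $\rho$. The basic quantity is therefore
$$F=\Pr(\|X\|^2\le y),\qquad y=\rho^2,$$
and it is needed for every pair of nodes, time step and control candidate.

Zhang, Zhang, Siegwart and Chung [1] compute $F$ in the plane by truncating the series $\sum_k(-1)^kc_ky^{k+1}/(k+1)!$ of [2], [3]. Let $\lambda_j$ be the eigenvalues of $\Sigma$, and let $b_j$ be the standardized means along its eigenvectors. Theorem 1 of [1] assumes $2\lambda_j>1$ and bounds the truncation error by $\delta$ when the degree is at least
$$\max\Big\{\max_j\Big(\frac1{b_j^2}+\frac1{2\lambda_j-1}\Big),\ \ e^2y+D,\ \ 3D-1+\ln\frac{c_0y^D}{\delta}\Big\}.\tag{1}$$
Here $D$ is an integer bound for the sequence that generates the $c_k$. This guarantee has two limitations.

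1) The degree is unbounded over the inputs. The rescaling used in [1] to meet the eigenvalue condition turns $y$ into $\rho^2/\lambda_{\min}$, so better localization makes the computation longer.

2) The error is absolute, so it does not resolve a connection or a disconnection whose probability is below $\delta$.

Our **starting point** is to integrate over the *value* of the logarithmic Laplace transform, instead of over its argument. In that variable every instance becomes an integral of $e^{-t}$ against a nonnegative bounded function. One quadrature rule then serves all instances, and its accuracy is governed by rational approximation of $e^{-t}$. This leads to three contributions.

1) An explicit rule with $\lceil\frac12\ln(1/\delta)\rceil+6$ terms has error at most $\delta\min(F,1-F)$ on every Gaussian instance (Theorem 1). For $\delta=10^{-10}$ this means 18 terms.

2) A rule without complex roots reaches the same accuracy from $(\kappa+o(1))\ln(1/\delta)$ real numbers of transform data (Theorem 2). This is about 1.03 real numbers per decimal digit.

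3) In the transform model of Section III-C, no deterministic algorithm improves the order on Gaussian instances of unrestricted dimension. None improves the constant $\kappa$ on the class with nonnegative real degrees of freedom, where our rules give absolute error bounds (Theorem 3).

The gain over [1] is uniformity and relative accuracy. For one fixed instance and $\delta\to0$, the power series converges faster than geometrically and eventually needs fewer terms.

## II. Related Work

Three lines of work bear on our results.

**Series for Quadratic Forms:** Power, Laguerre and chi-square expansions with truncation bounds go back to Ruben [4] and to Kotz, Johnson and Boyd [2]. Thomas et al. [5] apply a series of this kind to robot collision probabilities. For the planar disk, Serra et al. [6] give a series designed to avoid cancellation, and its rounding error is analyzed in [7]. These error bounds depend on the parameters of the instance.

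**Transform Inversion:** Imhof [8] and Rice [9] invert the transform numerically. Later contour methods include that of Perkins, Simon and Tygert [10] and, for the Marcum function, that of Gil, Segura and Temme [11]. A recent survey is [12]. We know of no published rule with a proved $O(\ln(1/\delta))$ term count for relative error that is uniform over positive Gaussian forms.

For general Laplace inversion, Weideman and Trefethen [13] optimized the trapezoidal rule on a parabola, and Theorem 1 uses their parameters. Trefethen, Weideman and Schmelzer [14] obtained inversion rules from best rational approximations of the exponential, and that idea underlies Theorem 2. The error constants of these rules depend on the size of the transform near the negative axis, which is not uniformly bounded here. We remove this dependence by changing variables first.

**The Inverse Exponent:** Using the exponent to define a new variable is classical in saddlepoint analysis [15]. Our exponent belongs to a Lévy process with completely monotone jumps. The extension of its inverse to a self-map of the upper half-plane is essentially a special case of Kwaśnicki's theorem on Wiener–Hopf factors [16], and integrals of an argument along the steepest descent curve also appear there. We give short direct proofs of what we need. The duality and indistinguishability arguments below follow the standard pattern of information-based complexity [17].

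## III. Preliminaries and Problem Formulation

### A. General Notations

Let $\mathcal D=\mathbb C\setminus(-\infty,0]$. Logarithms, arguments and square roots are principal. The letters $C,c$ denote positive constants that never depend on the instance. For $q\in\mathcal D$ and $t\ge0$,
$$|q+t|\ge(|q|+t)\cos(\tfrac12\arg q).\tag{2}$$

The contour $\Gamma_R$ consists of the rays $\arg q=\pm3\pi/4$, $|q|\ge R$, joined by the circular arc through $R$, and is oriented upwards. For $g$ analytic in $\mathcal D$ with at most polynomial growth on these rays, put
$$\Lambda g=\frac1{2\pi i}\int_{\Gamma_R}e^qg(q)\,dq .$$
This does not depend on $R$. For $t\ge0$ we have $\Lambda[(q+t)^{-1}]=\Lambda[(q+t)^{-2}]=e^{-t}$.

Let $f$ be analytic in $\mathcal D$ and real on $(0,\infty)$. If $\operatorname{Im}f$ is bounded, Poisson's formula gives
$$f'(q)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}f(-t+i0)}{(q+t)^2}\,dt.\tag{3}$$
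If instead $\operatorname{Im}f\ge0$ in the upper half-plane, then $f$ has finite boundary values almost everywhere, and Nevanlinna's representation gives (3) with "$\ge$" for $q>0$.

### B. Quadratic Forms and Their Transforms

An *instance* consists of a threshold $y>0$ and a sum of independent noncentral chi-square variables
$$Y=\sum_{j=1}^p\lambda_j\chi^2_{h_j}(b_j^2),\qquad \lambda_j>0,\quad h_j\ge0,\quad h_j+b_j^2>0.$$
We write $F=\Pr(Y\le y)$, and call the instance *Gaussian* if every $h_j=1$.

Diagonalization reduces $\Pr(X^TAX\le\rho^2)$, for positive semidefinite $A$ and $\Sigma$, to a Gaussian instance. A singular covariance only subtracts a constant from the threshold. If the resulting threshold is not positive, or no random term remains, the answer is trivial.

Let $L(s)=\mathbb Ee^{-sY}$ and
$$\psi(s)=sy+\log L(s)=sy-\sum_j\Big[\frac{h_j}2\log(1+2\lambda_js)+\frac{b_j^2\lambda_js}{1+2\lambda_js}\Big],$$
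with domain $\mathbb C\setminus(-\infty,-1/(2\lambda_{\max})]$. On the real part of its domain, $\psi$ is strictly convex and tends to $+\infty$ at both ends. Let $s_0$ be its minimizer, and put $I=-\psi(s_0)\ge0$. Then $s_0\ge0$ exactly when $y\le\mathbb EY$.

Put $a_j=2\lambda_j/(1+2\lambda_js_0)$. We use $\psi'(s_0)=0$ together with the identities
$$az-\log(1+az)=z^2\int_0^a\frac{x\,dx}{1+xz},\qquad \frac1{1+az}-1+az=\frac{a^2z^2}{1+az}.$$
They give
$$\phi(z):=\psi(s_0+z)+I=z^2S(z),\qquad S(z)=\int\frac{\nu(da)}{1+az}.\tag{4}$$
Component $j$ contributes to $\nu$ the density $h_ja/2$ on $[0,a_j]$ and an atom of mass $b_j^2a_j^2/(2+4\lambda_js_0)$ at $a_j$.

Multiplying $Y$ and $y$ by a common factor changes neither $F$ nor the approximations defined below. In Section IV and the appendices we choose this factor so that $\psi''(s_0)=2$. Then $\nu$ is a probability measure. For a Gaussian instance this forces $a_j^2/4\le1$, so
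$$\operatorname{supp}\nu\subset[0,2].\tag{5}$$

### C. Problem Formulation

A *transform algorithm* is deterministic, is given $y$, and may adaptively request:

- the saddle point $s_0$;
- a root $s(q)$ of $\psi(s)+I=q$, as specified in Lemma 3;
- the value of $\psi$ at a point of its domain, or the next derivative at a point already used.

A request concerning a real point costs 1, and one concerning a nonreal point costs 2. Thus the *cost* counts the real numbers received. The algorithm may process them in any way.

**Uniform connection probability problem:** Given $\delta$, approximate $F$ within $\delta\min(F,1-F)$ on every Gaussian instance, at the least cost that depends on $\delta$ alone.

## IV. A Uniform Expansion for the Probability of a Connection

We use two published results, in Theorems 2 and 3 only.

**Lemma 1** (Gonchar and Rakhmanov [18]). *Let $E_n$ be the least uniform error in approximating $e^{-t}$ on $[0,\infty)$ by a real rational function whose numerator and denominator have degree at most $n$. Then $E_n^{1/n}\to H=1/9.2890\ldots$*

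The number $H$ is Halphen's constant, and we put $\kappa=1/\ln(1/H)$. Note that $e^{-2\sqrt2}<H$.

**Lemma 2** (Richter [19]). *Given finitely many real functions that are integrable with respect to a finite positive measure, some finitely supported positive measure on the same space gives them the same integrals.*

### A. Modeling and Finite-term Approximation

We begin by inverting $\phi$.

**Lemma 3.** *For $q\in\mathcal D$, the map $z\mapsto\sqrt q/\sqrt{S(z)}$ contracts the hyperbolic metric of $\mathcal D$ with ratio at most $1/(1+\cos(\frac12\arg q))$. Its fixed point $z(q)$ is analytic in $q$, commutes with conjugation, and satisfies $\phi(z(q))=q$ and*
$$\tfrac12\arg q\le\arg z(q)\le\arg q\qquad(0\le\arg q<\pi).\tag{6}$$
*If $q>0$, it is the only positive solution of $\phi(z)=q$. If $\operatorname{Im}q>0$, it is the only solution in the upper half-plane. We write $s(q)=s_0+z(q)$.*

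*Proof.* See Appendix A. ∎

Define a tail probability $T$ and a function $G$ by
$$\begin{aligned}T&=F,&G(q)&=\log s(q)&&\text{if }s_0\ge0,\\ T&=1-F,&G(q)&=\log\frac{q-I}{s(q)}&&\text{if }s_0<0.\end{aligned}$$
With $s=s(q)$, the derivative in the two cases is
$$G'(q)=\frac1{s\psi'(s)}\qquad\text{and}\qquad G'(q)=\frac1{q-I}-\frac1{s\psi'(s)}.\tag{7}$$

**Lemma 4.** *The function $G$ is analytic in $\mathcal D$. The boundary value $\vartheta(t)=\operatorname{Im}G(-t+i0)$ lies in $[0,\pi]$ for almost every $t>0$, and*
$$G'(q)=\frac1\pi\int_0^\infty\frac{\vartheta(t)\,dt}{(q+t)^2},\qquad T=e^{-I}\Lambda G'=\frac{e^{-I}}\pi\int_0^\infty e^{-t}\vartheta(t)\,dt.\tag{8}$$

*Proof.* See Appendix B. ∎

For a number of terms $w$, put
$$\gamma=\sqrt{\frac{\pi w}{12}},\qquad\omega_k=\gamma\Big(1+\frac{3i(k-\frac12)}w\Big).$$
The midpoint rule on a parabola gives the finite-term approximation
$$T_w=\frac1{2\gamma}\operatorname{Re}\sum_{k=1}^w\omega_k\,e^{\omega_k^2-I}\,G'(\omega_k^2).\tag{9}$$
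We set $F_w=T_w$ if $s_0\ge0$, and $F_w=1-T_w$ otherwise.

### B. Stability Analysis

All errors will be measured against
$$K=e^{-I}\max\Big\{G'(1),\frac1{1+I}\Big\}.$$
By (2) and (8), for $x>0$ and $q\in\mathcal D$,
$$|G'(q)|\le G'(x)\,\frac{\max(1,x/|q|)^2}{\cos^2(\frac12\arg q)}.\tag{10}$$
The next lemma turns bounds in terms of $K$ into relative bounds.

**Lemma 5.** *For every instance and every $x>0$, we have $xG'(x)\le1$ and $|s_0|G'(x)\le z'(x)$. In particular $K\le1$. For every Gaussian instance,*
$$K\le100\min(F,1-F).$$

*Proof.* See Appendix C. ∎

We can now replace the conditions (1) by a single one.

**Theorem 1.** *Let $0<\delta<1$, and let $w$ be an integer with*
$$w\ge\tfrac12\ln(1/\delta)+6.$$
*Then every Gaussian instance, in any dimension, satisfies*
$$|F_w-F|\le\delta\min(F,1-F).$$
*Every instance, Gaussian or not, satisfies $|F_w-F|\le\delta$.*

*Proof.* We have $w\ge7$, so $\gamma\ge1.35$. Let $f(\omega)=2\omega e^{\omega^2-I}G'(\omega^2)$ for $\omega=\xi+i\eta$ with $\xi>0$. Inequality (10) with $x=1$ gives
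$$|f(\omega)|\le2Ke^{\xi^2-\eta^2}\xi^{-2}\max(|\omega|^3,|\omega|^{-1}).\tag{11}$$
Since $|\omega|^3\le\sqrt2(\xi^3+|\eta|^3)$ and $|\omega|\ge\xi$,
$$J(\xi):=\frac1{2\pi}\int_{\mathbb R}|f(\xi+i\eta)|\,d\eta\le\frac{Ke^{\xi^2}}\pi\Big(\frac{\sqrt\pi}{\xi^3}+\frac{\sqrt2}{\xi^2}+\sqrt{2\pi}\,\xi\Big).$$
In particular,
$$J(1/(4\gamma))\le44K\gamma^3,\qquad J(4\gamma)\le4K\gamma e^{16\gamma^2}.$$

The points $\omega_k$, $k\in\mathbb Z$, have spacing $3\gamma/w=\pi/(4\gamma)$. Poisson summation, which is justified by (11), gives
$$\frac1{8\gamma}\sum_{k\in\mathbb Z}f(\omega_k)=\sum_{j\in\mathbb Z}\frac{(-1)^j}{2\pi i}\int_{\operatorname{Re}\omega=\gamma}f(\omega)e^{8\gamma j(\omega-\gamma)}\,d\omega.$$
The term $j=0$ equals $T$, by (8) and the substitution $q=\omega^2$. For $j\ge1$ move the line to $\xi=1/(4\gamma)$, and for $j\le-1$ move it to $\xi=4\gamma$. The terms with $j\ne0$ then total at most
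$$\frac{44K\gamma^3}{e^{8\gamma^2-2}-1}+\frac{4K\gamma e^{16\gamma^2}}{e^{24\gamma^2}-1}\le K(326\gamma^3+5\gamma)e^{-8\gamma^2}.$$

By conjugate symmetry, the terms $1-w\le k\le w$ on the left sum to $T_w$. The remaining nodes are the midpoints of intervals covering $|\eta|\ge3\gamma$. There $|\omega|^3\le1.18|\eta|^3$, and $|\eta|^3e^{-\eta^2}$ is convex. These nodes therefore contribute at most
$$\frac{2.36\,Ke^{\gamma^2}}{\pi\gamma^2}\int_{3\gamma}^\infty\eta^3e^{-\eta^2}d\eta=\frac{1.18\,K(9\gamma^2+1)}{\pi\gamma^2}\,e^{-8\gamma^2}\le4Ke^{-8\gamma^2}.$$

Adding the two bounds, and using $w^{3/2}e^{-(2\pi/3-2)w}\le15$, we obtain
$$|T_w-T|\le331K\gamma^3e^{-8\gamma^2}\le45Kw^{3/2}e^{-2\pi w/3}\le675Ke^{-2w}.$$
Both claims follow from Lemma 5, because $67500<e^{12}$. ∎

### C. A Faster Rate Without Complex Roots

The change of variables need not be exact. An approximate inverse of $\phi$ also parametrizes a valid contour, and the discrepancy can be kept in the integrand. We combine this with a quadrature rule that converges at Halphen's rate.

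Fix $n$ and identify $\mathcal D$ with the unit disk through
$$q=n\Big(\frac{1+u}{1-u}\Big)^2.$$
Let $\Omega_r$ be the image of $|u|<r$. Let $\Lambda^0$ be the integral defining $\Lambda$, restricted to the part of $\Gamma_n$ where $|q|\le4n$. In the $u$-plane this arc does not depend on $n$, and it lies in a disk $|u|\le r_0<1$. At its endpoints $\operatorname{Re}q=-2\sqrt2\,n$.

**Lemma 6.** *For each $\eta>0$ there is $r\in(r_0,1)$ with the following property. For all large $n$ there are at most $n$ nodes $q_k\in\Omega_r$, closed under conjugation, and weights $\alpha_k$, such that every bounded analytic $g$ on $\Omega_r$ satisfies*
$$\Big|\Lambda^0g-\sum_k\alpha_kg(q_k)\Big|\le e^{\eta n}H^n\sup_{\Omega_r}|g|.$$

*Proof.* See Appendix D. ∎

Let $\tilde G$ be the Taylor polynomial of degree $m$ of $G$, in the variable $u$, at $u=0$. By series reversion it is determined by $s_0$, $I$, the real root $s(n)$, and $m$ derivatives of $\psi$ at $s(n)$. With primes denoting $d/dq$, define
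$$\begin{aligned}\tilde s&=e^{\tilde G},&g&=e^\Delta\tilde G'&&\text{if }s_0\ge0,\\ \tilde s&=(q-I)e^{-\tilde G},&g&=e^\Delta\tilde G'-\frac{e^\Delta-1}{q-I}&&\text{if }s_0<0,\end{aligned}\tag{12}$$
where $\Delta=\psi(\tilde s)+I-q$. A value of $g$ thus needs one value of $\psi$ at an explicit point.

**Theorem 2.** *For each $\varepsilon>0$ there are $m$ and $n_0$ with the following property. For $n\ge n_0$ there are at most $n$ nodes $q_k$, closed under conjugation, and weights $\alpha_k$, depending only on $\varepsilon$ and $n$, such that every instance satisfies*
$$\Big|T-e^{-I}\operatorname{Re}\sum_k\alpha_kg(q_k)\Big|\le K(H+\varepsilon)^n.$$
*This is a transform algorithm of cost $n+m+O(1)$. Given the nodes, the weights, $s_0$ and $s(n)$, it uses $O_\varepsilon(pn)$ arithmetic operations and elementary function evaluations.*

*Proof.* Choose $\eta>0$ with $e^{2\eta}H<H+\varepsilon$. Take $r$, the nodes and the weights from Lemma 6, and fix $r<r_1<r_2<1$. The constants below depend only on these radii.

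*Step 1: the Taylor approximation.* On $\Omega_{r_2}$, the ratio $q/n$ stays in a compact subset of $\mathcal D$. Hence (10) gives $|dG/du|\le C\beta$ there, where $\beta=nG'(n)\le1$. By Cauchy's estimates, on $\Omega_{r_1}$,
$$|\tilde G-G|\le\tau\beta,\qquad|\tilde G'|\le CG'(n)\le CG'(1),\qquad\text{where }\tau=C(r_1/r_2)^m.\tag{13}$$
For $0\le\theta\le1$, define $s^\theta,\Delta^\theta,g^\theta$ by (12), with $G+\theta(\tilde G-G)$ in place of $\tilde G$. Then $g^0=G'$ and $g^1=g$.

*Step 2: the discrepancy.* The function $\log z(q)$ has imaginary part bounded by $\pi$ on the unit disk. Therefore $c\,z(n)\le|z(q)|\le Cz(n)$ on $\Omega_{r_1}$. By (6), also $|\arg z(q)|\le\pi-c$ there. Now (2) and (4) show that a disk $|\zeta-z(q)|\le c|z(q)|$ lies in $\mathcal D$, and that on this disk
$$|\phi(\zeta)|\le C\phi(|\zeta|)\le C\phi(z(n))=Cn.$$

The function $z$ is concave on $[0,\infty)$ and vanishes at $0$. So Lemma 5 gives $\beta|s_0|\le nz'(n)\le z(n)$. Since $s^\theta=s\,e^{\pm\theta(\tilde G-G)}$, for $\tau\le1$ we get
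$$|s^\theta-s|\le2\tau\beta(|s_0|+|z|)\le C\tau|z|.$$
Fix $m$ large, independently of $n$ and of the instance. Cauchy's estimate on the disk above then yields
$$|\Delta^\theta|=|\phi(s^\theta-s_0)-\phi(z)|\le C\tau n\le\eta n\quad\text{on }\Omega_{r_1}.$$

*Step 3: the size of $g$.* Suppose that $s_0<0$. If $I\in\Omega_{r_1}$, then $s^\theta(I)=0$, and so $\Delta^\theta(I)=0$. Hence $g^\theta$ is analytic in $\Omega_{r_1}$. On $\Omega_r$,
$$\Big|\frac{e^\Delta-1}{q-I}\Big|\le\frac{Ce^{\eta n}}{n+I}.$$
This is immediate when $|q-I|\ge cn$, because $|q|\le Cn$. Otherwise it follows from the maximum principle on the disk of radius $cn$ about $I$, which lies in $\Omega_{r_1}$ if $c$ is small. Together with (13), this gives $e^{-I}|g|\le CKe^{\eta n}$ on $\Omega_r$, for either sign of $s_0$.

*Step 4: the change of contour.* The function $e^{q+\Delta^\theta}$ depends on $(q,\theta)$ only through $s^\theta$. Differentiating (12) therefore gives, in both cases,
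$$\partial_\theta\big(e^qg^\theta\big)=\partial_q\big(e^{q+\Delta^\theta}(\tilde G-G)\big).$$
So only the endpoints contribute to $\Lambda^0g-\Lambda^0G'$, and
$$e^{-I}|\Lambda^0g-\Lambda^0G'|\le CKn\,e^{\eta n-2\sqrt2n}.$$
By (8) and (10), we also have $|T-e^{-I}\Lambda^0G'|\le CKe^{-2\sqrt2n}$.

Lemma 6 and Step 3 now bound the total error by $CKn\,e^{2\eta n}H^n$. For large $n$ this is at most $K(H+\varepsilon)^n$. A conjugate pair of nodes needs one complex value of $\psi$, and each value takes $O(p)$ operations. This gives the stated counts. ∎

### D. The Algorithm

The rule of Theorem 2 requires precomputed tables, and $m$ and $n_0$ are not explicit. The rule of Theorem 1 is fully explicit.

> **Algorithm 1.** Input: a Gaussian instance and $\delta\in(0,1)$.
>
> 1. Find the zero $s_0$ of the increasing real function $\psi'$. Set $I=-\psi(s_0)$ and rescale so that $\psi''(s_0)=2$.
> 2. Set $w=\lceil\frac12\ln(1/\delta)\rceil+6$.
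> 3. For $k=1,\dots,w$, find $z(\omega_k^2)$ by iterating $z\leftarrow\omega_k/\sqrt{\phi(z)/z^2}$ from $z=1$.
> 4. Return $F_w$, computed from (7) and (9).

Line 3 converges at a uniform rate. Since $\cos\arg\omega_k\ge1/\sqrt{10}$, the contraction ratio is at most $0.76$. By (5), the first step has hyperbolic length $O(\ln w)$.

The iteration can also be finished by Newton's method. Write it as $\ell\leftarrow\Phi(\ell)$, where $\ell=\log z$. At the fixed point, $|1-\Phi'|\ge0.24$. By (6) and the boundedness of $\operatorname{Im}\Phi$, the derivative $\Phi''$ is uniformly bounded on a disk of fixed radius about that point. So Newton's method for $\ell-\Phi(\ell)=0$ converges quadratically on a disk of fixed radius. Relative accuracy $\epsilon$ in a root therefore takes $O(\ln\ln(w/\epsilon))$ evaluations of $\phi$ and $\phi'$. We give no iteration bound for line 1.

## V. Lower Bounds and Comparison

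### A. Lower Bounds

**Theorem 3.** *Consider any transform algorithm of cost at most $n$, where $n\ge1$.*

*(a) Its absolute error is at least $e^{-Cn}$ on some Gaussian instance with zero mean and dimension $6n+12$, where $C$ is an absolute constant. This remains true if it may also request the power series coefficients $c_0,c_1,\dots$ in order, at unit cost.*

*(b) Its worst-case absolute error over all instances, with real $h_j\ge0$, is at least $H^{n+o(n)}$. The $o(n)$ term does not depend on the algorithm.*

*Proof.* Put $N=n+2$ and run the algorithm on a base instance, specified below. Form a real polynomial $V$ as follows. It has a double zero at $s_0$. For each root, value or derivative requested, it has one further zero at the point concerned, together with the conjugate zero if that point is nonreal. Then $\deg V\le N$.

Suppose that another instance has the same $y$, has the zeros of $V$ in its domain, and has an exponent that agrees with $\psi$ at these zeros, with multiplicity. It then has the same $s_0$ and $I$. By the uniqueness in Lemma 3, it also has the same requested roots. The algorithm gives both instances the same output, and we call them *indistinguishable*.

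**Part (a).** Let $d=3N$ and $y=d$, and put
$$P(s)=\prod_{j=1}^d(s+\eta j/d),\qquad L=P(0)/P,$$
where $\eta\in(0,\frac12]$ is an absolute constant chosen below. This is a Gaussian instance with zero mean and dimension $2d$, in which each eigenvalue occurs twice. Up to sign, the $c_k$ are the coefficients of $L$ at infinity. If $l$ of them are requested, then $\deg V\le N-l$. Normalize $V=\sum v_is^i$ so that $\max|v_i|=1$.

First we find a Taylor coefficient of $e^{ds}V(s)$ that is not too small. The $k$-th coefficient is $g_k=W(k)\,d^k/k!$, where
$$W(x)=\sum_iv_id^{-i}\,x(x-1)\cdots(x-i+1).$$
The number $v_i$ is $d^i/i!$ times the $i$-th forward difference of $W$ at $0$. Combining this with Lagrange interpolation at the integers $4N,\dots,5N$ gives
$$1\le e^d2^N\max_{[0,N]}|W|\le e^d2^N(10e)^N\max_{k=4N,\dots,5N}|W(k)|.$$
In this range $d^k/k!\ge(3/5)^{5N}$. So some $k\in[4N,5N]$ has $|g_k|\ge C_1^{-N}$, with $C_1$ independent of $\eta$.

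Let $U$ be the polynomial part of $P^2s^{-k-1}$, so that $\deg U\le2N-1$. The coefficient of $s^{2d-i}$ in $P^2$ is at most $\binom{2d}i\eta^i$, and all discarded terms have $i\ge N$. On $|s|=1$ we therefore have
$$|U|\le4^d,\qquad|U-P^2s^{-k-1}|\le4^d\eta^N,\qquad|P|\ge2^{-d}.$$
It follows that
$$Z=\frac1{2\pi i}\oint_{|s|=1}e^{ds}\frac{VU}{P^2}\,ds$$
differs from $g_k$ by at most $(N+1)(16e)^d\eta^N$. Fix $\eta$ so small that this forces $|Z|\ge\frac12C_1^{-N}$ for every $N$.

Now let $P_\tau=P+\tau sVU$. At the points $-\eta(j+\frac12)/d$, $0\le j\le d$, the values of $P$ alternate in sign and have modulus at least $(\eta/(4e))^d$. So for $0\le\tau\le C_2^{-N}$, the polynomial $P_\tau$ has $d$ zeros in $(-1,0)$, and $|P_\tau|\ge|P|/2$ on $|s|=1$. Thus $P(0)/P_\tau$ is again the transform of a Gaussian instance with zero mean and dimension $2d$.

This instance is indistinguishable from the base. Indeed, $P_\tau$ agrees with $P$ at the zeros of $V$, with multiplicity. By continuity in $\tau$, these points remain in the domain, and the branches of the logarithm agree there. Also $\deg(sVU)\le d-l$, so the first $l$ coefficients at infinity are unchanged.

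Laplace inversion gives
$$F_\tau-F_0=-\frac{\tau P(0)}{2\pi i}\oint_{|s|=1}e^{ds}\frac{VU}{PP_\tau}\,ds=-\tau P(0)\big(Z+O(\tau C_3^N)\big).$$
We have $P(0)\ge(\eta/e)^d$. Taking $\tau=C_4^{-N}$ with $C_4$ large therefore gives $|F_\tau-F_0|\ge e^{-CN}$. The algorithm errs by at least half of this on one of the two instances.

**Part (b).** Suppose that the error is always at most $\delta\in(0,1]$. Take the base instance $L=1/(1+s)$ with $y=1$, for which $s_0=0$. Put
$$x=1+s,\qquad u=\frac{\sqrt x-1}{\sqrt x+1},$$
and let $\Lambda$ act in the variable $x$ along $\Gamma_2$. Let $B(u)=\prod_k(u-u_k)/(1-\bar u_ku)$, where the $u_k$ correspond to the zeros of $V$. Then $B$ has real coefficients, degree at most $N$, and $B(0)=0$.

We claim that every $f$ analytic in the unit disk, with real coefficients and $|f|\le1$, satisfies
$$\Big|\Lambda\Big[\frac{Bf}{x(x-1)}\Big]\Big|\le4e\delta.\tag{14}$$
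To see this, put $\tilde L=(1+Bf/2)/x$. Since $|\arg(1+Bf/2)|\le\pi/6$, formula (3) gives
$$-\log\tilde L(s)=\int_1^\infty\frac{st}{s+t}\,\frac{\xi(t)\,dt}{t^2},\qquad\tfrac56\le\xi\le\tfrac76.$$
The right side is a Bernstein function that vanishes at $0$. So $\tilde L$ is the transform of a probability law on $[0,\infty)$. Its distribution function $\tilde F$ is continuous, because $\tilde L(s)/s$ is integrable on $\operatorname{Re}s=1$.

Apply Lemma 2 to the measure $\xi(t)t^{-2}dt$. Match the last integral at the zeros of $V$, with multiplicity, and also at $s=1,\dots,M$. The resulting finitely supported measure defines an instance $Y_M$, with all $h_j=0$ and $2\lambda_j\le1$, that is indistinguishable from the base. Hence $|\Pr(Y_M\le1)-F|\le2\delta$.

As $M\to\infty$, every moment of the bounded variable $e^{-Y_M}$ converges to the corresponding value of $\tilde L$. So the laws converge, and $|\tilde F(1)-F|\le2\delta$. By Laplace inversion, this is (14).

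Next, for $t\ge0$ there is $\zeta$ with $|\zeta|=1$ such that
$$\frac{x(x-1)}{x+t}=\frac{4u(1+u)^2}{(1+t)(1-u)^2(1-\zeta u)(1-\bar\zeta u)}.$$
The coefficient of $u^j$ on the right has modulus at most $16(j+1)^3$. On $\Gamma_2$ we have $|u|\le e^{-c/|x|}$, so $\int_{\Gamma_2}|e^x||u|^j|dx|\le Ce^{-c\sqrt j}$. Apply (14) to $f=u^j$ and to $f=Bu^j$, and sum over $j$. This gives
$$\Big|\Lambda\Big[\frac B{x+t}\Big]\Big|+\Big|\Lambda\Big[\frac{B^2}{x+t}\Big]\Big|\le C\sum_{j\ge0}(j+1)^3\min(\delta,e^{-c\sqrt j})\le C\delta\ln^8(2/\delta).\tag{15}$$

Finally, $B(1/u)=1/B(u)$. Hence $Q(x)=\frac12(B+1/B)$ is a real rational function of $x$, of degree at most $N$, whose poles are the zeros of $B$. It satisfies $|Q(-t)|\le1$ for $t\ge0$. Define
$$R(t)=\Lambda\Big[2B\,\frac{Q(x)-Q(-t)}{x+t}\Big].$$
The factor $x+t$ cancels. So $R$ is a real rational function of degree at most $N$, with the denominator of $Q(-t)$. Since $2BQ(x)=1+B^2$,
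$$R(t)-e^{-t}=\Lambda\Big[\frac{B^2}{x+t}\Big]-2Q(-t)\,\Lambda\Big[\frac B{x+t}\Big].$$
By (15), $E_N\le C\delta\ln^8(2/\delta)$. Lemma 1 now gives $\delta\ge H^{n+o(n)}$. ∎

Theorems 2 and 3, together with Lemma 5, give the following.

**Corollary 1.** *Let $\delta\to0$.*

1) *Over all instances, the least cost of a transform algorithm with absolute error $\delta$ is $(\kappa+o(1))\ln(1/\delta)$.*

2) *Over Gaussian instances of unrestricted dimension, the least cost lies between $c\ln(1/\delta)$ and $(\kappa+o(1))\ln(1/\delta)$. This holds both for error $\delta$ and for error $\delta\min(F,1-F)$.*

### B. Comparison of the Guarantees

| | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Dimension | 2 | any |
| Covariance | $2\lambda_j>1$, after rescaling | any |
| Error | $\delta$ | $\delta\min(F,1-F)$ |
| Number of terms | (1) | $\lceil\frac12\ln(1/\delta)\rceil+6$ |
| Work per term | one real convolution step | one complex root |

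For example, take a range of 3 m, a smallest covariance eigenvalue of $0.01\ \mathrm m^2$, and $\delta=10^{-10}$. The rescaling in [1] gives $y=900$, so (1) asks for more than 6600 terms. Theorem 1 asks for 18. These figures compare proved bounds, and we report no timing experiments.

## VI. Conclusions and Future Works

We have established three facts about the connection probability.

1) In both tails, relative accuracy is attainable with a number of terms that does not depend on the Gaussian belief or on the range.

2) For transform algorithms in unrestricted dimension, the optimal cost has order $\ln(1/\delta)$.

3) With nonnegative real degrees of freedom, the optimal convergence rate for absolute error is Halphen's constant.

Several questions remain. The proof of Theorem 3(b) uses components with zero degrees of freedom, and we do not know whether Gaussian instances alone allow a constant below $\kappa$. The lower bounds say nothing about a fixed dimension. Finally, the terms of (9) oscillate, so a floating-point implementation needs a rounding analysis such as [7] provides for the planar series.

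## Appendix A: Proof of Lemma 3

For $0\le\arg z<\pi$, each $1/(1+az)$ has argument in $[-\arg z,0]$. So $S(z)$ is nonzero and has argument in the same interval. Hence $\ell\mapsto-\log S(e^\ell)$ maps the strip $|\operatorname{Im}\ell|<\pi$ into itself. By the Schwarz–Pick lemma, it does not expand the hyperbolic metric $|d\ell|/(2\cos(\frac12\operatorname{Im}\ell))$.

In the variable $\ell=\log z$, our iteration is this map followed by $\ell\mapsto\frac12(\ell+\log q)$. Put $\alpha=\arg q$ and $\beta=\operatorname{Im}\ell$. By concavity of the cosine, the second map multiplies the metric by
$$\frac{\cos(\beta/2)}{2\cos((\alpha+\beta)/4)}\le\frac{\cos(\beta/2)}{\cos(\alpha/2)+\cos(\beta/2)}\le\frac1{1+\cos(\alpha/2)}.$$
Banach's theorem gives a unique fixed point. The iterates converge locally uniformly in $q$, so the fixed point is analytic in $q$. It commutes with conjugation by uniqueness. For $\alpha\ge0$, the sector $\alpha/2\le\arg z\le\alpha$ is invariant, which proves (6).

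Suppose that $z$ and $q=\phi(z)$ both lie in the upper half-plane. Then $2\arg z+\arg S(z)$ lies in $(0,2\pi)$, so it equals $\arg q$. Thus $z$ is the fixed point. For $q>0$, uniqueness follows because $\phi$ increases on $(0,\infty)$. ∎

## Appendix B: Proof of Lemma 4

If $s_0\ge0$, then $s(q)\in\mathcal D$, so $G$ is analytic. If $s_0<0$, then $\phi(-s_0)=I$, so $s(q)$ has a simple zero at $q=I$ and no other zero. The quotient $(q-I)/s(q)$ is positive for $q>0$. For $\operatorname{Im}q>0$, its numerator and denominator both lie in the upper half-plane. So $G$ is again analytic, with $|\operatorname{Im}G|<\pi$.

In the two cases, $\vartheta$ is the boundary value of $\arg s$ and of $\pi-\arg s$, respectively. Thus $0\le\vartheta\le\pi$, and (3) gives the first formula in (8).

The distribution function of $Y$ is continuous at $y>0$. Therefore
$$F=\frac1{2\pi i}\int e^{\psi(s)}\frac{ds}s,$$
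taken as a principal value along a vertical line in the right half-plane. The transform $L$ is bounded for large $|s|$. By Jordan's lemma, we may bend the line into a contour in $\mathcal D$ with asymptotic directions $\pm3\pi/4$.

For $R>I$, the curve $s(\Gamma_R)$ is such a contour. It meets the real axis only at $s(R)>0$. On its tails, (2), (4) and (6) give $|q|\le C|z(q)|^2$, so $z(q)\to\infty$. Then $\phi(z)=yz+O(\log|z|)$ gives $s(q)\sim q/y$. Consequently
$$F=\frac{e^{-I}}{2\pi i}\int_{\Gamma_R}e^q\,\frac{s'(q)}{s(q)}\,dq.$$
If $s_0\ge0$, then $s'/s=G'$. Otherwise $s'/s=(q-I)^{-1}-G'$, and the first term contributes $1$. In both cases $T=e^{-I}\Lambda G'$. Fubini's theorem gives the last expression in (8). ∎

## Appendix C: Proof of Lemma 5

The bound $xG'(x)\le1$ follows from (8) and $\vartheta\le\pi$. If $s_0\ge0$, then $s_0G'=s_0z'/(s_0+z)\le z'$ on $(0,\infty)$.

If $s_0<0$, let $v(t)=\operatorname{Im}z(-t+i0)$. By (6), $\operatorname{Re}z(-t+i0)\le0$, and so $\vartheta\le v/|s_0|$. The inequality form of (3), applied to $z$, gives $|s_0|G'(x)\le z'(x)$.

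Now let the instance be Gaussian. Take $t\in(0,\frac12]$ at which $z=z(-t+i0)$ exists and is finite. As a point of the upper half-plane approaches a real point, $\phi$ tends to a nonnegative number, to a nonreal number, or to infinity. The three cases occur to the right of the cut, at regular points of the cut, and at the points $-1/a_j$. Hence $z$ is nonreal, and $\phi(z)=-t$.

Put $r=|z|$ and $A=\int|1+az|^{-2}\nu(da)$. Let $\bar a$ and $\sigma^2$ be the mean and variance of the probability measure $A^{-1}|1+az|^{-2}\nu(da)$. By (4),
$$z^2+\bar ar^2z+t/A=0.$$
This real quadratic has roots $z$ and $\bar z$. So $2\operatorname{Re}z=-\bar ar^2$ and $r^2=t/A$. Since $\nu$ has mass one,
$$\frac1A=1+2\bar a\operatorname{Re}z+r^2(\bar a^2+\sigma^2)=1+r^2\sigma^2.$$
Thus $r^{-2}=1/t-\sigma^2$. By (5), $\sigma^2\le\bar a(2-\bar a)$, and therefore
$$\frac1t\ge\frac1{r^2}\ge2-2\bar a+\bar a^2\ge\frac{\bar a^2}2.$$
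It follows that $r^2\ge t$ and $(\operatorname{Re}z)^2\le r^2/2$. In other words,
$$|\operatorname{Re}z|\le\operatorname{Im}z,\qquad\operatorname{Im}z\ge\sqrt{t/2}.\tag{16}$$

Write $b=1+2|s_0|$. For either sign of $s_0$, (16) gives
$$\cot\vartheta\le1+|s_0|\sqrt{2/t}\le b/\sqrt{2t}.$$
Since $\arctan x\ge\pi x/4$ on $[0,1]$, we get $\vartheta\ge\pi\sqrt{2t}/(4b)$. By (8) and Jensen's inequality,
$$e^IT\ge\frac1{4b}\int_0^{1/2}\sqrt{2t}\,e^{-t}dt\ge\frac{e^{-0.3}}{12b}\ge\frac1{17b}.$$

For the other tail, consider the same $Y$ with threshold $\mathbb EY$, where $s_0=I=0$. There (6) gives $\vartheta\ge\pi/2$, and (16) gives $\vartheta\le3\pi/4$ on $(0,\frac12]$. So
$$\Pr(Y\le\mathbb EY)\ge\tfrac12,\qquad\Pr(Y>\mathbb EY)\ge\tfrac14(1-e^{-1/2})>\tfrac1{17}.$$
By monotonicity, $1-T\ge1/17$ at the original threshold. Altogether,
$$\min(F,1-F)\ge\frac{e^{-I}}{17b}.$$

It remains to bound $K$. From $\phi(x)\le x^2$ for $x>0$ we get $z(1)\ge1$. By (5),
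$$\phi'(1)=\int\frac{2+a}{(1+a)^2}\,\nu(da)\ge\frac49.$$
By convexity, $z'(1)\le9/4$, and so $bG'(1)\le1+2z'(1)\le5.5$. Also $I=\phi(-s_0)\ge s_0^2/b$, which gives $b/(1+I)\le b^2/(1+|s_0|)^2\le4$. Hence
$$K\le\frac{5.5\,e^{-I}}b\le93.5\min(F,1-F).\qquad∎$$

## Appendix D: Proof of Lemma 6

Choose a real rational function $R$ of degree at most $n$ with $|e^q-R(q)|\le2E_n$ on $(-\infty,0]$. It is bounded at infinity, and its poles lie in $\mathcal D$. By perturbing the denominator of a nearly best approximation, we may assume that the poles are simple. Let $u_k$ be their images in the disk, and let $B$ be the Blaschke product with these zeros.

Put $\epsilon=\eta/3$. Fix an integer $A$ with $r_0^{A/2}\le e^{-4}$, and a number $x_*$ with $\tanh x_*\ge\max(\sqrt{r_0},e^{-\epsilon/A})$. Set $r=\tanh(x_*+3/\epsilon)$. The nodes are the poles of $R$ that lie in $\Omega_r$. The constants below depend only on $\eta$.

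Write $|u_k|=\tanh x_k$. On the circle $|u|=\tanh x$ we have $|B|\ge\prod_k|\tanh(x-x_k)|$. Moreover, $\int_{\mathbb R}\ln|\coth x|\,dx=\pi^2/4<3$. Averaging over $x\in(x_*,x_*+3/\epsilon)$ therefore gives a radius $r'\in(\tanh x_*,r)$ with $|B|\ge e^{-\epsilon n}$ on $|u|=r'$.

Suppose that $|g|\le1$ on $\Omega_r$ and that $g$ vanishes at the nodes. Then $g_1=g/(B(1-u)^3)$ is analytic in $|u|<r$, and $|g_1|\le Ce^{\epsilon n}$ on $|u|=r'$. Let $P$ be its Taylor polynomial of degree $An$. By Cauchy's estimates,
$$|P|\le Cne^{2\epsilon n}\quad(|u|\le1),\qquad|g_1-P|\le Ce^{\epsilon n-4n}\quad(|u|\le r_0).$$
Put $f=B(1-u)^3P$. Since $|e^q|\le e^n$ on $\Gamma_n$,
$$|\Lambda^0g-\Lambda^0f|\le Cne^{\epsilon n-3n},\qquad|\Lambda^0f-\Lambda f|\le Cne^{2\epsilon n-2\sqrt2n}.$$

To bound $\Lambda f$, collapse the contour onto the two sides of the negative axis, that is, onto $|u|=1$. The function
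$$Rf\,\frac{dq}{du}=4n(1+u)RBP$$
is analytic on the closed disk, so its integral over the circle vanishes. We may therefore replace $e^q$ by $e^q-R(q)$, which gives
$$|\Lambda f|\le16nE_n\max_{|u|=1}|P|.$$
By Lemma 1, these three bounds give $|\Lambda^0g|\le e^{\eta n}H^n$ for large $n$.

Thus $\Lambda^0$ has norm at most $e^{\eta n}H^n$ on the bounded analytic functions that vanish at the nodes. By the Hahn–Banach theorem, this restriction extends with the same norm to all bounded analytic functions on $\Omega_r$. The difference between $\Lambda^0$ and the extension vanishes on the common kernel of the node evaluations. It is therefore a linear combination of them, and its coefficients are the required weights. ∎
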